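# Zak transform and a sharp uncertainty principle for periodic supports of fractional Fourier transforms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andreys and Jaming used the Zak transform to produce functions whose fractional Fourier transforms, at finitely many angles with rational cotangents, live on disjoint periodic sets. We study what happens when angles and periods are irrationally related. Under a compatibility condition on the periods, which puts no restriction on the angles, there is a sharp threshold for any number of angles. If closed periodic sets $E_j$ have total density less than $1$, the transforms $\mathcal F_{\alpha_j}f$ can be prescribed freely on them. If open periodic sets have total density greater than $1$, these data determine $f$ stably. As applications, two functions can be separated by periodic sets at given angles if and only if all cross-ratios of the directions are rational, and we find the threshold for observing the Schrödinger equation on the circle at finitely many times with irrational differences.

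*Keywords:* Zak transform; fractional Fourier transform; uncertainty principle; Pauli problem; chirps.

## 1. Introduction

Pauli asked whether a wave function is determined, up to a constant phase, by its modulus and that of its Fourier transform. An extension of this question [8] replaces these two measurements by several fractional Fourier transforms. We write $e(t)=e^{2i\pi t}$ and, for $\alpha\notin\pi\mathbb Z$,
$$
\mathcal F_\alpha f(\xi)=c_\alpha e^{i\pi\xi^2\cot\alpha}\int_{\mathbb R}f(t)\,e^{i\pi t^2\cot\alpha}\,e(-t\xi/\sin\alpha)\,dt .
$$
With $\mathcal F_{k\pi}f(\xi)=f((-1)^k\xi)$ and the usual constants $c_\alpha$, these operators form a unitary group on $L^2(\mathbb R)$. The operator $\mathcal F_\alpha$ diagonalizes the quadrature $Q_\alpha=Q\cos\alpha+P\sin\alpha$, where $P=(2i\pi)^{-1}d/dt$.

Carmeli, Heinosaari, Schultz and Toigo [4] showed that three angles never suffice for phase retrieval. Andreys and Jaming [1], following an idea of Janssen [9], treated all finite sets of angles with rational cotangents. Recently Fang and Hou [6] proved non-uniqueness for every finite set of angles, by an iteration that needs no arithmetic.

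The examples of [1] have more structure than non-uniqueness requires. At each angle their transforms are carried by disjoint *periodic* sets, which can be made as thin as one likes. This suggests the following question.

**Periodic Support Problem for Multiple Fractional Fourier Transforms.** *Let $\alpha_1,\dots,\alpha_m$ be angles and let $E_1,\dots,E_m\subset\mathbb R$ be periodic sets. When is there a non-zero $f\in L^2(\mathbb R)$ with $\mathcal F_{\alpha_j}f=0$ on $E_j$ for every $j$? When can these restrictions be prescribed arbitrarily?*

Throughout, $m\ge2$, the angles are distinct modulo $\pi$, and vanishing is understood almost everywhere. The set $E_j$ is measurable, with period $a_j>0$ and density $d(E_j)=|E_j\cap[0,a_j]|/a_j$. Put
$$
u_j=(\cos\alpha_j,\sin\alpha_j),\qquad v_j=\frac{u_j}{a_j},\qquad \theta_{jk}=\det(v_j,v_k)=\frac{\sin(\alpha_k-\alpha_j)}{a_ja_k}.
$$
Then $\Pi_j=\mathcal F_{-\alpha_j}\mathbf 1_{E_j}\mathcal F_{\alpha_j}$ is a spectral projection of $U_j=e(Q_{\alpha_j}/a_j)$, and
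$$
U_kU_j=e(\theta_{jk})\,U_jU_k. \tag{1}
$$
The setting of [1] is that of rational $\theta_{jk}$. We are concerned with the irrational case.

**Definition.** The periods are *compatible* if there is $w\in\mathbb R^2$ such that every $\langle w,v_j\rangle$ is a non-zero integer.

This means that one time-frequency shift moves each $|\mathcal F_{\alpha_j}f|$ by a non-zero whole number of periods. It holds whenever the $v_j$ lie in a lattice, hence always for $m=2$.

Any angles admit compatible periods. Fix $w_0$ orthogonal to none of the $u_j$, and let
$$
a_j=r\,r_j\,|\langle w_0,u_j\rangle|,\qquad r>0,\quad r_j\in\mathbb Q_{>0}. \tag{2}
$$
These periods are compatible, and all $\theta_{jk}$ with $j\ne k$ are irrational for $r$ outside a countable set.

**Main Theorem.** *Assume that the periods are compatible and that $\theta_{jk}\notin\mathbb Q$ for $j\neq k$. Let $D=\sum_jd(E_j)$.*

*(i) If the $E_j$ are closed and $D<1$, then for all $g_j\in L^2(E_j)$ there is $f\in L^2(\mathbb R)$ such that*
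$$
\mathcal F_{\alpha_j}f=g_j\ \text{ on }E_j\quad(1\le j\le m),\qquad \|f\|^2\le C\sum_j\|g_j\|^2 .
$$

*(ii) If the $E_j$ are open and $D>1$, then every $f\in L^2(\mathbb R)$ satisfies*
$$
\|f\|^2\le C\sum_j\int_{E_j}|\mathcal F_{\alpha_j}f|^2 .
$$

*(iii) If the $v_j$ lie in a lattice and the $E_j$ are merely measurable, there is a non-zero $f$ with $\mathcal F_{\alpha_j}f=0$ on $E_j$ for all $j$ if and only if $D<1$.*

*In (i) and (ii), the same constant $C$ works when the $E_j$ are translated independently.*

All three statements fail as soon as one $\theta_{jk}$ with $j\ne k$ is rational (Section 2.4).

For instance, let $S$ be $a$-periodic and $S'$ be $b$-periodic, with $ab\notin\mathbb Q$. A non-zero function carried by $S$ with Fourier transform carried by $S'$ exists exactly when $d(S)+d(S')>1$. This is a continuous counterpart of Tao's additive uncertainty principle on $\mathbb Z/p\mathbb Z$ [17], with irrationality in place of primality.

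For two angles, with one of the sets a periodized interval, (i) and (ii) are essentially a form of the theorem of Matei and Meyer on simple quasicrystals [13]. Richard and Schumacher [16] treat more general windows far from the critical density. Support inequalities for several chirp bases in prime dimension appear in [7, 11]. We know of no earlier sharp result on the line for three or more angles, where the problem is no longer one of sampling a single band-limited function.

The Zak transform reduces the theorem to the linear independence of band-limited sequences multiplied by different chirps. From a linear relation we build a determinant with too many zeros for its exponential type. The main point is to show that this determinant is not identically zero. For this we use a rank that stabilizes under approximate symmetries, a device familiar from zero estimates in transcendence theory [12]. Irrationality forces these symmetries to generate an operator that tells the chirps apart.

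Section 2 contains the proof and its applications, including a converse to the construction of [1]. In Section 3 we show that (i) and (ii) also hold for a residual set of periods, without compatibility. We do not know whether compatibility can be removed altogether. An arithmetic lemma is proved in the appendix.

## 2. The main theorem

### 2.1. The Zak transform and discrete chirps

We identify subsets of $\mathbb T=\mathbb R/\mathbb Z$ with $1$-periodic sets, and write $K^\eta=K+[-\eta,\eta]$. For $b\in\ell^2(\mathbb Z)$ let $\hat b(\xi)=\sum b(n)e(-n\xi)$. For $\gamma\in\mathbb R$ and measurable $K\subset\mathbb T$, set
$$
V(\gamma,K)=\big\{(e^{i\pi\gamma n^2}b(n))_{n\in\mathbb Z}:\ b\in\ell^2(\mathbb Z),\ \hat b=0\text{ off }K\big\},
$$
and let $P(\gamma,K)$ be the orthogonal projection onto this space. The shift $Sc(n)=c(n+1)$ satisfies
$$
S\,P(\gamma,K)\,S^{-1}=P(\gamma,K+\gamma). \tag{3}
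$$

Given $\eta>0$, let $\varphi(n)=\big(\frac{\sin\pi\eta n}{\pi\eta n}\big)^2$, with $\varphi(0)=1$, and let $\varphi_k=\varphi(\cdot-k)$. Since $\hat\varphi_k$ is supported in $[-\eta,\eta]$, for compact $K$ we have
$$
\varphi_kV(\gamma,K)\subset V(\gamma,K^\eta),\qquad P(\gamma,K)(\varphi_kc)=P(\gamma,K)\big(\varphi_kP(\gamma,K^\eta)c\big). \tag{4}
$$
The second formula is the adjoint of the first.

**Lemma 2.1.** *Suppose that the periods are compatible. There are real numbers $\gamma_1=0,\gamma_2,\dots,\gamma_m$, $1$-periodic dilates $K_j$ of the $E_j$, and a unitary map $f\mapsto(f_x)_{x\in[0,1]}$ from $L^2(\mathbb R)$ onto $L^2([0,1];\ell^2(\mathbb Z))$ such that*
$$
(\Pi_jf)_x=P(\gamma_j,K_j+x\gamma_j)f_x .
$$
*For $j\ne k$, the difference $\gamma_j-\gamma_k$ is a non-zero rational multiple of $\theta_{jk}$.*

*Proof.* Replacing $f$ by $\mathcal F_\beta f$ and $\alpha_j$ by $\alpha_j-\beta$, we may assume that $w=(0,r)$ with $r>0$. Then $r\sin\alpha_j=n_ja_j$ with $n_j\in\mathbb Z\setminus\{0\}$, so $K_j=E_j/(r\sin\alpha_j)$ is $1$-periodic. Put
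$$
\gamma_j=\frac{\cot\alpha_1-\cot\alpha_j}{r^2},\qquad g(t)=r^{-1/2}e^{i\pi t^2\cot\alpha_1/r^2}f(t/r),\qquad f_x(n)=g(x+n).
$$
Then $\gamma_j-\gamma_k=-\theta_{jk}/(n_jn_k)$.

Let $h(t)=e^{-i\pi\gamma_jt^2}g(t)$. Up to a factor of constant modulus, $\mathcal F_{\alpha_j}f(r\xi\sin\alpha_j)$ equals $\hat h(\xi)$. Thus $\Pi_j$ multiplies $\hat h$ by $\mathbf 1_{K_j}$. The Zak transform $Zh(x,\xi)=\sum_nh(x+n)e(-n\xi)$ satisfies $Zh(x,\xi)=e(x\xi)Z\hat h(\xi,-x)$. As $K_j$ is $1$-periodic, $\Pi_j$ therefore multiplies $Zh(x,\xi)$ by $\mathbf 1_{K_j}(\xi)$. The lemma now follows from
$$
h(x+n)=e^{-i\pi\gamma_jx^2}\,e(-\gamma_jxn)\,e^{-i\pi\gamma_jn^2}f_x(n).\qquad\square
$$

In Sections 2.2 and 2.3, $\gamma=(\gamma_1,\dots,\gamma_m)$ is any real vector with $\gamma_j-\gamma_k\notin\mathbb Q$ for $j\ne k$.

### 2.2. Linear independence of band-limited chirps

Consider the additive group
$$
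G=\{(h,s)\in\mathbb Z\times\mathbb R^m:\ s-h\gamma\in\mathbb Z^m\}.
$$
Let $B_\varepsilon=\{(h,s)\in G:\|s\|_\infty<\varepsilon\}$, and let $G_\varepsilon$ be the subgroup it generates. By Lemma A.1, there is an integer $q\ge1$, depending only on $\gamma$, such that for all small $\varepsilon$:

* **(G1)** the first coordinates of the elements of $G_\varepsilon$ form exactly $q\mathbb Z$;
* **(G2)** $G_\varepsilon$ contains an element $(0,l)$ with $l_1,\dots,l_m$ pairwise distinct.

**Theorem 2.2.** *Let $K_j\subset\mathbb T$ be compact with $\sum|K_j|<1$. If $c_j\in V(\gamma_j,K_j)$ and $\sum c_j=0$, then every $c_j$ is zero.*

*Proof.* Write $c_j(n)=e^{i\pi\gamma_jn^2}b_j(n)$, and suppose that some $b_j$ is non-zero.

*Step 1: cutting the spectra.* Let $\delta=1/(qL)$ with $L$ a large integer. We may enlarge each $K_j$ to a union of arcs of the grid $\delta\mathbb Z$ while keeping $\sum|K_j|<1$. For $0\le p<L$, let
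$$
I_p=[p\delta,(p+1)\delta),\qquad R_{j,p}=\{0\le k<q:\ I_p+k/q\subset K_j\}.
$$
For each pair $(j,p)$, choose a basis of the subspace of $L^2(I_p)$ spanned by the functions $\hat b_j(\cdot+k/q)$, $k\in R_{j,p}$. List all these basis elements as $\sigma_1,\dots,\sigma_N$, where $\sigma_\nu$ belongs to the pair $(j(\nu),p(\nu))$. Extend them by zero to $[0,1/q]$. For fixed $j$, the $\sigma_\nu$ with $j(\nu)=j$ are linearly independent.

Define the entire functions
$$
A_\nu(z)=\int_{I_{p(\nu)}}\sigma_\nu(\xi)e(z\xi)\,d\xi .
$$
Fourier inversion gives $b_j(n)=\sum_{j(\nu)=j}\psi_\nu(n)A_\nu(n)$, where $\psi_\nu$ is a linear combination of the characters $e(kn/q)$, $k\in R_{j(\nu),p(\nu)}$. Hence
$$
\sum_{\nu=1}^N\psi_\nu(n)\,e^{i\pi\gamma_{j(\nu)}n^2}A_\nu(n)=0\qquad(n\in\mathbb Z). \tag{5}
$$

Let $\Lambda$ be the set of integers at which some $\psi_\nu$ is non-zero. It is $q$-periodic, with density $\rho>0$. The $\psi_\nu$ attached to one pair $(j,p)$ are linearly independent, because the matrix expressing a spanning family in a basis has full rank. Viewed on $\mathbb Z/q\mathbb Z$, they have support in $\Lambda$ and spectrum in $R_{j,p}$. Their number is therefore at most the trace of the product of the two corresponding projections, which is $\rho\,\#R_{j,p}$ (compare [5]). Summing over $(j,p)$ gives
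$$
N\delta\le\rho\sum_j|K_j|<\rho. \tag{6}
$$

*Step 2: new relations.* Let $\mathcal M$ be the field of meromorphic functions on $\mathbb C$. For $g=(h,s)\in G$ and $F\in\mathcal M^N$, put
$$
(T_gF)_\nu(z)=e^{i\pi\gamma_{j(\nu)}h^2}\,e(s_{j(\nu)}z)\,F_\nu(z+h).
$$
For $g'=(h',s')$ we have $e(s'_jh)=e(\gamma_jhh')$, so $T_gT_{g'}=T_{g+g'}$. Moreover $T_g(\phi F)=\phi(\cdot+h)T_gF$ for $\phi\in\mathcal M$. Thus $T_g$ maps the $\mathcal M$-span of a set onto the $\mathcal M$-span of its image.

Write $A=(A_\nu)$. If $h\in q\mathbb Z$, then (5) at the point $n+h$ reads
$$
\sum_{\nu=1}^N\psi_\nu(n)\,e^{i\pi\gamma_{j(\nu)}n^2}(T_gA)_\nu(n)=0\qquad(n\in\mathbb Z). \tag{7}
$$
The coefficients in this relation do not depend on $g$.

*Step 3: the vectors $T_gA$ have full rank.* Let $Y_\varepsilon$ be the $\mathcal M$-span of $\{T_gA:g\in B_\varepsilon\}$. These subspaces of $\mathcal M^N$ shrink as $\varepsilon$ decreases. So there is $\varepsilon_0$, small enough for (G1) and (G2), such that $Y_\varepsilon$ is one and the same space $Y$ for all $0<\varepsilon\le2\varepsilon_0$. For $g\in B_{\varepsilon_0}$,
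$$
T_gY=T_gY_{\varepsilon_0}\subset Y_{2\varepsilon_0}=Y .
$$
Since $B_{\varepsilon_0}$ is symmetric, $Y$ is invariant under the whole group $G_{\varepsilon_0}$. We claim that $Y=\mathcal M^N$.

Take $(0,l)$ as in (G2). The operator $T_{(0,l)}$ is $\mathcal M$-linear, and on the block of coordinates $\{\nu:j(\nu)=j\}$ it is multiplication by $e(l_jz)$. These are $m$ distinct elements of $\mathcal M$. By Lagrange interpolation, the projections onto the blocks are polynomials in $T_{(0,l)}$ over $\mathcal M$. Therefore $Y$ is the direct sum of its projections $Y^{(j)}$ onto the blocks.

On a single block, the factor $e^{i\pi\gamma_jh^2}e(s_jz)$ is a non-zero scalar of $\mathcal M$. By (G1), $Y^{(j)}$ thus contains $(A_\nu(z+qn))_{j(\nu)=j}$ for every $n\in\mathbb Z$. If $Y^{(j)}$ were not the whole block, there would be $\phi_\nu\in\mathcal M$, not all zero, with
$$
\sum_{j(\nu)=j}\phi_\nu(z)A_\nu(z+qn)=0\qquad(n\in\mathbb Z).
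$$
Choose a real $x$ at which the $\phi_\nu$ are finite and not all zero. Then all Fourier coefficients of $e(x\xi)\sum\phi_\nu(x)\sigma_\nu(\xi)$ on $[0,1/q]$ vanish. This contradicts the independence of the $\sigma_\nu$, and proves the claim.

*Step 4: counting zeros.* By (6), we can fix $\varepsilon\le\varepsilon_0$ with $\kappa:=N(\delta+2\varepsilon)<\rho$. By Step 3, there are $g_1,\dots,g_N\in B_\varepsilon$ such that
$$
\Delta(z)=\det\big[e(-\xi_\nu z)\,(T_{g_\mu}A)_\nu(z)\big]_{1\le\mu,\nu\le N}
$$
is not identically zero. Here $\xi_\nu$ is the midpoint of $I_{p(\nu)}$.

Each entry is entire and bounded by $Ce^{\pi(\delta+2\varepsilon)|\operatorname{Im}z|}$, so $|\Delta(z)|\le Ce^{\pi\kappa|\operatorname{Im}z|}$. By (G1) and (7), the matrix is singular at every point of $\Lambda$. Thus $\Delta$ has at least $2\rho t-O(1)$ zeros in the disc $|z|\le t$. Jensen's formula gives
$$
2\rho R-O(\log R)\le\frac1{2\pi}\int_0^{2\pi}\log|\Delta(Re^{it})|\,dt\le2\kappa R+O(1).
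$$
Letting $R\to\infty$ yields $\rho\le\kappa$, a contradiction. $\square$

### 2.3. Stability and completeness

We pass from uniqueness to stability by Beurling's method of weak limits [2], followed by a localization argument that is standard in sampling theory [14].

**Proposition 2.3.** *Let $K_j$ be compact with $\sum|K_j|<1$. There is $C$ such that, for all $\omega\in\mathbb T^m$ and all $c_j\in V(\gamma_j,K_j+\omega_j)$,*
$$
\sum_j\|c_j\|_2^2\le C\Big\|\sum_jc_j\Big\|_2^2 .
$$

*Proof.* Choose $\eta$ with $\sum|K_j^{3\eta}|<1$, and write $V_j^t(\omega)=V(\gamma_j,K_j^t+\omega_j)$. We first show that, uniformly in $\omega$,
$$
\max_j\|c_j\|_\infty\le C\Big\|\sum_jc_j\Big\|_2\qquad\text{for }c_j\in V_j^\eta(\omega). \tag{8}
$$
If not, there are $c_j^k\in V_j^\eta(\omega^k)$ with $\max_j\|c_j^k\|_\infty=1$ and $\sum_jc_j^k\to0$. By (3), after changing $\omega^k$, we may assume that $\max_j|c_j^k(0)|=1$. Along a subsequence, $\omega^k\to\omega$ and $c_j^k\to c_j$ pointwise.

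By (4), $\varphi c_j^k\in V_j^{3\eta}(\omega)$ for large $k$. By dominated convergence, $\varphi c_j^k\to\varphi c_j$ in $\ell^2$. So the sequences $\varphi c_j\in V_j^{3\eta}(\omega)$ have sum zero and do not all vanish at $0$. This contradicts Theorem 2.2, and (8) follows.

Now let $c_j\in V(\gamma_j,K_j+\omega_j)$. Applying (8) to the sequences $\varphi_nc_j$ gives $|c_j(n)|\le C\|\varphi_n\sum_ic_i\|_2$. Square this and sum over $n$ and $j$. $\square$

A dimension count turns independence into completeness.

**Proposition 2.4.** *Let $K_j$ be measurable, and let $\Omega$ be a closed subgroup of $\mathbb T^m$ containing $\gamma$, with its Haar probability measure. The spaces $V(\gamma_j,K_j+\omega_j)$ have dense sum in $\ell^2(\mathbb Z)$ for almost every $\omega\in\Omega$ if and only if $\sum|K_j|\ge1$.*

*Proof.* Consider the bounded measurable fields $T(\omega)$ of operators on $\ell^2(\mathbb Z)$ with $T(\omega+\gamma)=ST(\omega)S^{-1}$ almost everywhere. They form a von Neumann algebra. In terms of matrix entries the condition is $T_{n,k}(\omega+\gamma)=T_{n+1,k+1}(\omega)$. Put $\tau(T)=\int_\Omega T_{0,0}$. Then
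$$
\tau(T^*T)=\sum_n\int_\Omega|T_{n,0}|^2=\sum_n\int_\Omega|T_{0,-n}|^2=\tau(TT^*),
$$
and this vanishes only for $T=0$. So $\tau$ is a faithful tracial state. For projections $P,P'$, Kaplansky's formula [10, Theorem 6.1.7] gives
$$
\tau(P\vee P')+\tau(P\wedge P')=\tau(P)+\tau(P'). \tag{9}
$$

By (3), $P_j(\omega)=P(\gamma_j,K_j+\omega_j)$ belongs to the algebra, and $\tau(P_j)=|K_j|$. We claim that
$$
\tau(P_1\vee\dots\vee P_m)=\min\Big(1,\sum|K_j|\Big).
$$
The upper bound follows from (9). If the $K_j$ are compact with total measure less than $1$, Proposition 2.3 shows that $(P_1\vee\dots\vee P_{j-1})\wedge P_j=0$ for each $j$, so (9) gives equality. In general, take compact subsets of the $K_j$ whose total measure is less than $1$ and arbitrarily close to $\min(1,\sum|K_j|)$. This gives the lower bound. The proposition follows because $\tau$ is faithful. $\square$

**Proposition 2.5.** *Let $K_j$ be open with $\sum|K_j|>1$. There is $C$ such that, for all $\omega\in\mathbb T^m$ and $c\in\ell^2(\mathbb Z)$,*
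$$
\|c\|_2^2\le C\sum_j\|P(\gamma_j,K_j+\omega_j)c\|_2^2 .
$$

*Proof.* Choose compact sets $L_j$ and $\eta>0$ with $\sum|L_j|>1$ and $L_j^{4\eta}\subset K_j$. Write $P_j^t(\omega)=P(\gamma_j,L_j^t+\omega_j)$. We first show that, uniformly in $\omega$,
$$
\|c\|_\infty^2\le C\sum_j\|P_j^{3\eta}(\omega)c\|_2^2 . \tag{10}
$$
If not, we obtain as before $\omega^k\to\omega$ and $c^k\to c$ pointwise, with $\|c^k\|_\infty=|c^k(0)|=1$ and $P_j^{3\eta}(\omega^k)c^k\to0$. By (4), $P_j^{2\eta}(\omega^k)(\varphi c^k)\to0$. Since $P_j^\eta(\omega)\le P_j^{2\eta}(\omega^k)$ for large $k$, we get $P_j^\eta(\omega)(\varphi c)=0$.

Thus the non-zero vector $\varphi c\in\ell^2$ is orthogonal to every $V(\gamma_j,L_j+\omega'_j)$ whenever $\omega'$ is within $\eta$ of $\omega$. This contradicts Proposition 2.4 with $\Omega=\mathbb T^m$, and proves (10).

Applying (10) to $\varphi_nc$ and using (4) gives $|c(n)|^2\le C\sum_j\|\varphi_nP_j^{4\eta}(\omega)c\|_2^2$. Sum over $n$. $\square$

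*Proof of the Main Theorem.* We use Lemma 2.1, noting that $|K_j|=d(E_j)$. Integrating Proposition 2.5 at $\omega=x\gamma$ over $x\in[0,1]$ gives (ii).

Under the hypothesis of (i), Proposition 2.3 gives in the same way
$$
\sum_j\|f_j\|^2\le C\Big\|\sum_jf_j\Big\|^2\qquad(f_j\in\operatorname{Ran}\Pi_j). \tag{11}
$$
So the summation map $\bigoplus\operatorname{Ran}\Pi_j\to L^2(\mathbb R)$ is bounded below. Its adjoint $f\mapsto(\Pi_jf)_j$ therefore has a right inverse of norm at most $\sqrt C$, which is (i). Translating the $E_j$ only changes $\omega$, so it does not affect the constants.

In (iii), all $\theta_{jk}$ are integer multiples of the covolume of the lattice. Since $\gamma_1=0$, all $\gamma_j$ are rational multiples of this one number. Hence $x\mapsto x\gamma$ winds periodically around a circle subgroup $\Omega\subset\mathbb T^m$.

Let $X$ be the set of $x\in\mathbb R$ for which the spaces $V(\gamma_j,K_j+x\gamma_j)$ do not have dense sum. By Proposition 2.4, $X$ is a null set exactly when $D\ge1$. By (3), $X$ is $1$-periodic. Finally, by Lemma 2.1, $\bigcap\ker\Pi_j\neq\{0\}$ exactly when $X\cap[0,1]$ has positive measure. $\square$

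### 2.4. Applications to the generalized Pauli problem and the Schrödinger equation

The first application describes the exact range of the method of [1]. It makes no assumption on the periods. The implication (c)⇒(b) is the construction of [1] in invariant form, and the new part is the converse.

**Corollary 2.6.** *For angles $\alpha_1,\dots,\alpha_m$ distinct modulo $\pi$, the following are equivalent.*

*(a) There are non-zero $f,g\in L^2(\mathbb R)$ and measurable periodic sets $E_j$ such that, for every $j$, $\mathcal F_{\alpha_j}f=0$ on $E_j$ and $\mathcal F_{\alpha_j}g=0$ off $E_j$.*

*(b) For every $N$ and $\varepsilon>0$ there are non-zero $f_1,\dots,f_N$ such that, for every $j$, the functions $\mathcal F_{\alpha_j}f_k$ are carried by pairwise disjoint closed periodic sets of density less than $\varepsilon$.*

*(c) Some lattice contains a non-zero vector in each direction $u_j$. Equivalently, the cross-ratio of any four of the numbers $\cot\alpha_j\in\mathbb R\cup\{\infty\}$ is rational.*

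*Proof.* The two forms of (c) are equivalent because a linear map can send any three directions to those of slopes $0,1,\infty$. Clearly (b) implies (a).

Assume (a), and suppose that some $\theta_{jk}$ is irrational. Apply part (iii) of the Main Theorem to this pair of angles. For $f$ it gives $d(E_j)+d(E_k)<1$, and for $g$ it gives $2-d(E_j)-d(E_k)<1$. This is impossible, so all $\theta_{jk}$ are rational. By Cramer's rule, $v_j\in\mathbb Qv_1+\mathbb Qv_2$ for all $j$, which gives (c).

Assume (c). Scale the lattice to covolume $1$, and choose the $a_j$ so that the $v_j$ belong to it. By (1), the $U_j$ commute. The joint spectral measure of a unit vector is a probability measure on $\mathbb T^m$ whose marginals have no atoms. Its support therefore contains $N$ points that differ pairwise in every coordinate. The spectral projections of that vector onto small closed boxes centred at these points satisfy (b). $\square$

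**Remark.** For the equally spaced angles $k\pi/n$, $0\le k<n$, these conditions hold exactly when $n\in\{2,3,4,6\}$. Indeed, for $n\ge4$ the first four directions have cross-ratio $4\cos^2(\pi/n)/(4\cos^2(\pi/n)-1)$, which is rational only for $n=4,6$. The square and hexagonal lattices give the four cases. Thus for five equally spaced angles phase retrieval fails [4], but no two functions can be separated by periodic sets.

**Remark.** Irrationality is necessary in the Main Theorem. If $\theta_{jk}=p/q$ with $j\ne k$, then $U_j^q$ commutes with $U_k$. The argument above gives $f\ne0$ whose transforms at $\alpha_j,\alpha_k$ are carried by closed sets of periods $a_j,a_k$ and arbitrarily small density. Take the other sets empty. The complements of these two sets violate (ii) and (iii). The sets themselves violate (i): a solution $h$ with data $g_j=\mathcal F_{\alpha_j}f$ and $g_k=0$ would satisfy both $\langle h,f\rangle=\|f\|^2$ and $\langle h,f\rangle=0$.

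In [1], moduli are prescribed approximately on a bounded interval. They can in fact be prescribed exactly, on unbounded sets.

**Corollary 2.7.** *For any angles distinct modulo $\pi$, any $T>0$ and any $0<D<1$, there are closed periodic sets $E_j\supset[-T,T]$ of total density $D$ with the following property. For all non-negative $g_j\in L^2(E_j)$, an infinite-dimensional affine space of functions $f$ satisfies $|\mathcal F_{\alpha_j}f|=g_j$ on $E_j$ for every $j$.*

*Proof.* Take large periods of the form (2) with irrational $\theta_{jk}$, and let $E_j$ be the periodization of a centred closed interval, with density $D/m$. Enlarge $E_1$ slightly and apply (i). The data on the added part can be chosen freely. $\square$

Finally, consider the equation $4i\pi\,\partial_tu+\partial_\xi^2u=0$ on $\mathbb T$. Its $L^2$ solutions are $u(t,\xi)=\sum c(n)e^{-i\pi tn^2}e(-n\xi)$. Observability is known from time sets of positive measure [3]. For finitely many times we obtain the following threshold.

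**Corollary 2.8.** *Let $t_j-t_k\notin\mathbb Q$ for $j\ne k$. If $K_j\subset\mathbb T$ are open and $\sum|K_j|>1$, then all solutions satisfy*
$$
\|u(0)\|_{L^2(\mathbb T)}^2\le C\sum_j\int_{K_j}|u(t_j,\xi)|^2\,d\xi .
$$
*If the $K_j$ are closed and $\sum|K_j|<1$, the restrictions $u(t_j)|_{K_j}\in L^2(K_j)$ can be prescribed arbitrarily.*

*Proof.* The projection $P(t_j,K_j)$ multiplies $u(t_j)$ by $\mathbf 1_{K_j}$. Apply Propositions 2.5 and 2.3 with $\gamma_j=t_j$ and $\omega=0$, and take adjoints in the second case. $\square$

## 3. Generic periods

**Theorem 3.1.** *Fix the angles. There is a dense $G_\delta$ set of periods $a=(a_1,\dots,a_m)\in(0,\infty)^m$ for which conclusions (i) and (ii) of the Main Theorem hold for all closed, respectively open, sets with these periods.*

*Proof.* Call $a^0$ admissible if it satisfies the hypotheses of the Main Theorem. By (2), admissible points are dense. Write $U_j(a)=e(Q_{\alpha_j}/a_j)$, and identify $\mathbb T$ with the unit circle.

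We use the semicontinuity of noncommutative tori (see [15]) in the following form.

*Let $R(U)$ be a self-adjoint matrix whose entries are polynomials in continuous functions of the individual $U_j$. If $R(\lambda_1U_1(a^0),\dots,\lambda_mU_m(a^0))\ge0$ for all unimodular $\lambda_j$, then the negative part of $R(U(a))$ tends to $0$ in norm as $a\to a^0$.*

To see this, let $\mathcal A$ be the universal $C^*$-algebra generated by unitaries satisfying (1) at $a^0$. The common kernel of the representations $U_j\mapsto\lambda_jU_j(a^0)$ is a proper closed ideal, invariant under the automorphisms $U_j\mapsto\lambda_jU_j$. The average of a non-zero positive element over these automorphisms is a non-zero scalar. So the ideal is zero, and $R\ge0$ over $\mathcal A$. If $a^n\to a^0$, the sequences $(U_j(a^n))_n$ satisfy the relations of $\mathcal A$ in the algebra of bounded operator sequences modulo those tending to $0$ in norm. Hence $R\ge0$ in that quotient, which is the assertion.

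By regularity of Lebesgue measure, it suffices to prove (11) and (ii) for $E_j=a_jK_j$, where each $K_j$ is a finite union of arcs with rational endpoints. There are countably many such families. By Baire's theorem, it is enough to show that, for each family, the estimate holds in a neighbourhood of every admissible $a^0$.

If the $K_j$ are open and $\sum|K_j|>1$, choose continuous functions $0\le\chi_j\le\mathbf 1_{K_j}$ equal to $1$ on open sets of total measure greater than $1$. By (ii) and its uniformity under translations,
$$
R=\sum_j\chi_j(U_j)-c
$$
satisfies the positivity hypothesis for some $c>0$. Near $a^0$ we obtain $\sum\Pi_j\ge c/2$.

If the $K_j$ are closed and $\sum|K_j|<1$, choose real continuous functions $\chi_j$ equal to $1$ on $K_j$, with supports of total measure less than $1$. By (11), which is also uniform under translations,
$$
R=\big[\chi_j(U_j)\chi_k(U_k)-c\,\delta_{jk}\,\chi_j(U_j)^2\big]_{j,k}
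$$
satisfies the hypothesis for some $c>0$. Near $a^0$ we have $R\ge-c/2$. Testing on vectors $f_j\in\operatorname{Ran}\Pi_j$ gives (11) with constant $2/c$. $\square$

**Remark.** It remains open whether (i) and (ii) hold for *every* choice of periods with all $\theta_{jk}$ irrational. The first open case is $m=3$.

## Appendix A. The group generated by the small shifts

**Lemma A.1.** *Suppose that $\gamma_j-\gamma_k\notin\mathbb Q$ for $j\ne k$. There is $q\ge1$ such that (G1) and (G2) hold for all sufficiently small $\varepsilon$.*

*Proof.* Let $X$ be the closure of $\mathbb Z\gamma$ in $\mathbb T^m$, and let $X_0$ be its identity component. The quotient $X/X_0$ is finite and generated by $\gamma$. Let $q$ be its order.

Let $H\subset\mathbb Z$ be the projection of $G_\varepsilon$. It is generated by the integers $h$ with $\operatorname{dist}(h\gamma,0)<\varepsilon$. For small $\varepsilon$ this inequality forces $h\gamma\in X_0$, so $H\subset q\mathbb Z$.

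Conversely, the closure of $H\gamma$ is a subgroup of $X$ containing a neighbourhood of $0$. It therefore contains $X_0$, and in particular $q\gamma$. Choose $h\in H$ with $\operatorname{dist}((q-h)\gamma,0)<\varepsilon$. Then $q-h\in H$, so $q\in H$. This proves (G1).

By Dirichlet's theorem there is $(h,s)\in B_\varepsilon$ with $h\ne0$. Since $s_j-s_k\equiv h(\gamma_j-\gamma_k)$ modulo $1$, the number $\beta=\min_{j\ne k}|s_j-s_k|$ is positive. By Dirichlet's theorem again, there is $(h',s')\in B_\varepsilon$ with $h'\ne0$ and $2|h|\,\|s'\|_\infty<\beta$. Then
$$
h'(h,s)-h(h',s')=(0,l)\in G_\varepsilon,\qquad l=h's-hs',
$$
and $|l_j-l_k|\ge\beta-2|h|\,\|s'\|_\infty>0$ for $j\ne k$. This proves (G2). $\square$
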